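# A Short Proof of the Kullback–Leibler Bound for Variational Inference with Spline Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spline Automatic Differentiation Variational Inference (S-ADVI) approximates a posterior by a product of B-spline mixtures. Shao, Yu and Feng (2024) bound the resulting Kullback–Leibler divergence by $CJ(H^{-(\varrho+1)}+\epsilon)$, for $J$ latent variables, $H$ interior knots, degree $\varrho$ and truncated mass $\epsilon$. This paper gives a short proof from Jensen's inequality and the basic B-spline identities. The proof quotes no approximation theorem, uses no asymptotic expansion of the objective, and improves the rate to $H^{-2\varrho}$. The same tools give the companion bound for parameters fitted by regression. Two examples show that restrictions implicit in the original proofs cannot be dropped.

## 1 INTRODUCTION

Variational Inference (VI) replaces an intractable posterior by a member of a tractable family (Blei et al., 2017). The member is chosen by maximizing the evidence lower bound (ELBO) or the importance weighted autoencoder (IWAE) objective of Burda et al. (2016). A guarantee for such a method must show both that the family contains a good density and that the objective selects one.

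Shao et al. (2024) proposed S-ADVI, whose family consists of products of B-spline mixtures. Their main result, Theorem 4.2, bounds the Kullback–Leibler (KL) divergence of the approximation from the posterior by $CJ(H^{-(\varrho+1)}+\epsilon)$. Their proof quotes a spline approximation theorem and then bounds the IWAE in three successive cases: bounded support, unbounded support and several variables. It next asserts that the maximizer is uniformly close to the posterior, and expands the logarithm twice to reach the KL divergence. Neither the uniform closeness nor the nonnegativity of the spline coefficients is proved there.

The proof given here is simpler in three ways. First, truncation enters through an exact identity, so the three cases become one. Second, one elementary inequality for the IWAE replaces the expansions and their remainders. Last, uniform closeness of the maximizer is not needed. An upper bound suffices, and it follows because a mixture weight cannot exceed the mass on the support of its component.

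The contributions are: (i) a self-contained proof of the main theorem, with a better rate; (ii) a proof of the regression version, Theorem 4.3 of Shao et al. (2024), by the same tools; (iii) two counterexamples that delimit these results. The original proofs divide by the posterior, and the regression proof treats only the ELBO. The printed statements become false for the IWAE maximizer if either restriction is ignored.

## 2 BACKGROUND

### 2.1 Variational Inferences

Fix an observation $\boldsymbol x$ and write $p$ for the posterior density of the latent vector. Let $\boldsymbol z_1,\dots,\boldsymbol z_T$ be independent draws from a density $q$. For a probability vector $a=(a_1,\dots,a_T)$, define the *gap*

$$G_a(q,p)=-\mathbb E\log\sum_{t=1}^T a_t\frac{p(\boldsymbol z_t)}{q(\boldsymbol z_t)},$$

and write $G$ when all weights equal $1/T$. The IWAE objective is $\log p_\theta(\boldsymbol x)-G(q,p)$. The ELBO is the case $T=1$, in which $G=D_{KL}(q\|p)$. If $q$ vanishes wherever $p$ does, then $\log y\le y-1$ gives

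$$D_{KL}(q\|p)\le\int\frac{(q-p)^2}{p}.\tag{1}$$

Throughout, $0/0=0$.

### 2.2 Spline Approximation

Take a degree $\varrho\ge1$ and knots $0=\upsilon_0<\dots<\upsilon_{H+1}=1$, with $H\ge1$. Put $K=H+\varrho+1$. List the knots as $t_1\le\dots\le t_{K+\varrho+1}$, with each endpoint repeated $\varrho+1$ times. The B-splines $B_1,\dots,B_K$ are nonnegative and linearly independent, and $B_k$ vanishes outside $S_k=[t_k,t_{k+\varrho+1}]$. For $z\in[0,1]$ and real $y$,

$$\sum_kB_k(z)=1,\qquad \int B_k=\frac{|S_k|}{\varrho+1},\qquad (z-y)^\varrho=\sum_kB_k(z)\prod_{i=1}^{\varrho}(t_{k+i}-y).\tag{2}$$

The last formula is the identity of Marsden (1970). These textbook facts (de Boor, 2001) are all that we assume about splines.

Put $b_k=B_k/\int B_k$ and $h=\max_k|S_k|$. A *spline mixture* is a density $\sum_k\gamma_kb_k$ with $\gamma_k\ge0$ and $\sum_k\gamma_k=1$. By (2), the uniform density is one.

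**Lemma 2.1.** *Let $1\le s\le\varrho+1$ be an integer. Let $f$ be a density on $[0,1]$ such that $f^{(s-1)}$ is Lipschitz, $f\ge1/L$, and $\|f^{(r)}\|_\infty\le L$ for $0\le r\le s$. Then some spline mixture $g$ satisfies $\|g-f\|_\infty\le Ch^s$, where $C$ depends only on $L$ and $s$.*

The proof is in Section S.1.1.

## 3 POSTERIOR APPROXIMATION WITH SPLINE

The S-ADVI family consists of the densities

$$q_\phi(\boldsymbol z)=\prod_{j=1}^J\frac1{\sigma_j}\sum_{k=1}^K\gamma_{jk}\,b_k\Big(\frac{z_j-\mu_j}{\sigma_j}\Big).\tag{3}$$

The parameter $\phi$ collects the locations $\mu_j$, the scales $\sigma_j>0$ and the mixture weights $\gamma_{jk}$. We call $[\mu_j,\mu_j+\sigma_j]$ the *interval* of the $j$th factor.

The method learns these intervals, whereas the original proof of the main theorem fixes them and optimizes only the weights. We treat both versions. A *maximizer* below is taken either over all of (3), or over the members whose intervals are the $\mathcal T_j^*$ of (A2).

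## 4 PROPERTIES OF S-ADVI

We first compare the gap with a quadratic distance (Lemma 4.1). This yields the main theorem (Theorem 4.2) and its regression version (Theorem 4.3). The assumptions are those of Shao et al. (2024), in the following precise form, with $s\in\{\varrho,\varrho+1\}$.

- **(A1)** The prior density and the likelihood are bounded.
- **(A2)** The posterior is a product $p=\prod_{j=1}^Jp_j$. Each $p_j$ vanishes outside an interval $\mathcal T^o$, possibly unbounded, on which $p_j^{(s-1)}$ is Lipschitz. Some compact interval $\mathcal T_j^*\subset\mathcal T^o$ has $p_j$-mass at least $1-\epsilon$, and $p_j\ge m>0$ on it.
- **(A3)** All knot spacings lie between $C_1/H$ and $C_2/H$, where $C_1,C_2>0$.

**Remark.** The original (A2) says that $p_j$ is "bounded" on $\mathcal T^*$. We read this as two-sided, because (A1) already gives an upper bound and the original proofs divide by $p_j$. Remark 4.5 treats the one-sided reading. The value $s=\varrho$ is the smoothness as originally defined, and $s=\varrho+1$ is what the approximation rate quoted there requires.

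By (A1), each $p_j$ is bounded. On intervals of a fixed length, $p_j$ differs from its Taylor polynomials of degree $s-1$ by a bounded amount. Those polynomials, and hence their coefficients, are therefore bounded. So some $M$ bounds $|p_j^{(r)}|$ almost everywhere on $\mathcal T^o$, for all $j$ and $0\le r\le s$. Unless stated otherwise, $C$ denotes a constant that depends only on $m,M,\varrho,C_1,C_2$ and $T$.

We take $0<\epsilon\le1/2$ and put $\bar\epsilon=-\log(1-\epsilon)\le2\epsilon$. For larger $\epsilon$, the same proofs apply with $\bar\epsilon=\max_j\{-\log\int_{\mathcal T_j^*}p_j\}$, which is then absorbed into $C$. A compact interval of positive length in $\mathcal T^o$ is *regular* for coordinate $j$ if $p_j\ge m$ on it.

For densities on the line, define

$$V(q,p)=\int\frac{(q-p)^2}{\max(q,p)}.$$

**Lemma 4.1.** *For any product densities $q=\prod_jq_j$ and $p=\prod_jp_j$, and any probability vector $a$,*

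$$\frac1{4T}\sum_{j=1}^JV(q_j,p_j)\le G_a(q,p)\le D_{KL}(q\|p).$$

**Theorem 4.2.** *Under (A1)–(A3), the bound*

$$D_{KL}(q\|p)\le J(\bar\epsilon+CH^{-2s})\le CJ\big(H^{-(\varrho+1)}+\epsilon\big)\tag{4}$$

*holds for:*

*(i) an explicit member $q^*$ of (3) with intervals $\mathcal T_j^*$, and hence every ELBO maximizer;*

*(ii) every IWAE maximizer, for any $T\ge1$, each of whose factors vanishes outside a regular interval.*

The proof is in Section S.1.1. The condition in (ii) is automatic for fixed intervals, which is the setting of the original proof. It is also automatic when $\mathcal T^o$ is regular, because mass outside $\mathcal T^o$ makes the gap infinite. In general it makes $C$ depend on the minimum of the posterior over the fitted intervals. Section 6.1 shows that the condition cannot be omitted.

Now consider observations $\boldsymbol x_1,\dots,\boldsymbol x_n$, and let $\phi^*(\boldsymbol x_i)$ be the parameter of $q^*$ at $\boldsymbol x_i$. For a parameter map $\phi$, write

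$$\bar D(\phi)=\frac1n\sum_{i=1}^nD_{KL}\{q_{\phi(\boldsymbol x_i)}\,\|\,p(\cdot\mid\boldsymbol x_i)\}.$$

Shao et al. (2024) leave their conditions on the regression estimate unspecified. We state ours explicitly.

**Theorem 4.3.** *Let (A1)–(A3) hold at every $\boldsymbol x_i$ with common constants. Let $\widetilde\phi$ have regular intervals of length at least $\sigma_0>0$. Suppose that each scalar component of $\widetilde\phi-\phi^*$ has root mean square at most $\Delta$ over the data. Then, with $C$ also depending on $\sigma_0$,*

$$\bar D(\widetilde\phi)\le J\bar\epsilon+CJ\big(H^{-2s}+\Delta+H^2\Delta^2\big).\tag{5}$$

*The same bound holds for a maximizer $\widehat\phi$ of the summed ELBO over any class containing $\widetilde\phi$. If $\widehat\phi$ instead maximizes the summed IWAE over the class and has regular intervals, the bound holds after multiplication by $C\log(eH)$.*

The proof is in Section S.1.2.

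**Remark 4.4.** The printed regression bound is

$$CJ\big(H^{-2(\varrho+1)}+\epsilon^2+H^2\Delta^2\big),\tag{6}$$

and its original proof concerns the ELBO maximizer. It follows from (5), with $C$ depending on $\epsilon$, because

$$\bar\epsilon+\Delta\le3\epsilon^{-1}(\epsilon^2+\Delta^2),\qquad H^{-2s}\le\epsilon^2+\epsilon^{-2}H^{-2(\varrho+1)}.$$

This dependence is unavoidable in general: by (S.1), a factor whose interval misses mass $\xi$ has divergence at least $\xi$. Since Theorem 4.3 is deterministic, (6) holds with probability tending to one whenever the hypotheses do.

**Remark 4.5.** Without the lower bound in (A2), some member of (3) still has divergence at most $J\epsilon+CJH^{-(\varrho+1)}$, with $C$ depending on $p$ and $\epsilon$ (Section S.1.3). The printed main theorem therefore holds under that reading too, for the best approximation in (3). Since $G\le D_{KL}$, the IWAE lower bound in Lemma 4.1 of Shao et al. (2024) also follows.

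## 5 RELATED WORKS

The closest work is Shao et al. (2024), which supplies the problem, the truncation to a finite interval, and the use of (1) with a regression competitor. Shao, Gu and Yu (2026) state analogous results for tensor product splines, again by passing from an IWAE lower bound to a KL bound. Their proofs are in a supplement that we have not examined.

Lemma 2.1 is classical, and its proof is included so that no approximation theorem is assumed. The construction is the quasi-interpolant of de Boor and Fix (1973). Shen and Ghosal (2015) show that positive smooth functions can be approximated at the usual rate with positive B-spline coefficients.

Le et al. (2018) and Domke and Sheldon (2018) express the IWAE gap as a divergence on an enlarged space. Maddison et al. (2017) and Domke and Sheldon (2018) find its $1/T$ asymptotics under moment conditions, and Huang and Courville (2019) give upper bounds. The upper bound in Lemma 4.1 is standard (Burda et al., 2016). The lower bound uses the test function method of Donsker and Varadhan (1975), and we do not know an earlier statement of it. Changing one factor at a time is familiar from mean-field VI. Inequality (S.3) is a bounded-ratio comparison of the kind used by Birgé and Massart (1998).

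## 6 RESULTS ON SHARPNESS

Neither example is used in the proofs. Both have $J=1$, and each posterior can be realized as a prior with a likelihood that is constant in $z$.

### 6.1 A Posterior with a Zero

Fix $T\ge2$, $H$ and $\epsilon$. Put $z_0=1-\epsilon/4$, and let $p_\eta(z)\propto e^{-\eta/|z-z_0|}$ on $[0,1]$. This density is smooth. For small $\eta$, it satisfies (A2) with $\mathcal T^*=[0,1-\epsilon/2]$.

Let $q_0$ be the uniform density on $[0,1]$. The normalizing constant of $p_\eta$ is at most one, so

$$G(q_0,p_\eta)\le-\mathbb E\log\frac1T\sum_te^{-\eta/|z_t-z_0|}\longrightarrow0\qquad(\eta\to0).$$

The convergence is dominated by $\log T+1/\max_t|z_t-z_0|$, which is integrable because $T\ge2$.

Consider any $q$ in (3) whose gap is at most that of $q_0$. Cauchy–Schwarz gives $\|q-p_\eta\|_1^2\le2V(q,p_\eta)$. By Lemma 4.1, $\|q-q_0\|_1\to0$ uniformly over such $q$, so eventually the scale of $q$ is at least $1/2$.

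A polynomial piece of $q$ containing $z_0$, possibly a zero piece, then meets $[0,1]$ in an interval of length at least $\min\{C_1/(2H),\epsilon/4\}$. By equivalence of norms on polynomials, $q\ge1/2$ on that interval for small $\eta$. Since $1/|z-z_0|$ is not integrable there, $D_{KL}(q\|p_\eta)=\infty$.

Thus every IWAE maximizer over (3), or over the members with interval $[0,1]$, has infinite divergence. Assumptions (A1)–(A3) alone cannot give (4) for the unrestricted maximizer at every $H$.

### 6.2 A Small Gap with a Large Divergence

Take $T=2$, equally spaced knots, and $p$ uniform on $[0,1]$ at every observation. For $1/H\le\alpha<1$, let $q=1-\alpha+\alpha b_1$ on $[0,1]$. This mixture gives $S_1$ mass at most $2\alpha$. It is at most $1$ outside $S_1$ and at most $CH$ everywhere. Distinguishing whether zero, one or two draws fall in $S_1$ gives

$$G(q,p)\le4\alpha\log2+4\alpha^2\log(CH).$$

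Superadditivity of $y\log y$, together with $\int b_1\log b_1\ge-\log|S_1|\ge\log H$, gives

$$D_{KL}(q\|p)\ge\alpha\log(\alpha H)-\alpha.$$

For $\alpha=(\log H)^{-2/3}$, the gap tends to zero while the divergence tends to infinity. An IWAE bound alone therefore does not imply a KL bound.

Now take $\mathcal T^*=[0,1-\epsilon/2]$ and the class $\{q^*,q\}$, with $\widetilde\phi=\phi^*$ and $\Delta=0$. Since $G(q^*,p)\ge\epsilon/2$, the IWAE selects $q$ for large $H$, and (6) fails. The choice $\alpha=H^{-1/2}$, $\epsilon=8\alpha$ shows that the logarithmic factor in Theorem 4.3 has the right order.

## 7 DISCUSSION

The main theorem reduces to an explicit spline mixture and a two-sided inequality for the gap. Truncation contributes exactly the negative logarithm of the retained mass, and the spline error enters through its square. For cubic splines this gives $H^{-6}$ under the original smoothness assumption, in place of $H^{-4}$.

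As in the original theory, the results concern exact maximizers of the unpenalized objective and posteriors that factorize. We have not determined which tail conditions could replace the regularity condition in Theorem 4.2(ii).

---

# Supplementary Materials

## S.1 PROOF DETAILS

### S.1.1 Proof of Theorem 4.2

*Proof of Lemma 2.1.* Let $\lambda_k(Q)$ be the coefficient of $B_k$ in a polynomial $Q$ of degree at most $\varrho$. Differentiating Marsden's identity $\varrho-r$ times in $y$ shows that $\lambda_k\{(\cdot-y)^r\}$ is an average of products of $r$ factors $t_{k+i}-y$. It equals $1$ for $r=0$, and its absolute value is at most $h^r$ for $y\in S_k$. Define

$$c_k(y)=\sum_{r=0}^{s-1}\frac{f^{(r)}(y)}{r!}\,\lambda_k\{(\cdot-y)^r\}.$$

These are the coefficients of the Taylor polynomial of $f$ at $y$, so $f(y)=\sum_kc_k(y)B_k(y)$. Each $c_k$ is Lipschitz, and its derivative telescopes. Almost everywhere on $S_k$,

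$$|c_k'(y)|=\Big|\frac{f^{(s)}(y)}{(s-1)!}\,\lambda_k\{(\cdot-y)^{s-1}\}\Big|\le Lh^{s-1}.$$

Hence $\psi=\sum_kc_k(t_k)B_k$ satisfies $\|\psi-f\|_\infty\le Lh^s$ and $|\int\psi-1|\le Lh^s$. Its coefficients are at least $1/L-L(e^h-1)$. For $h$ below a threshold depending only on $L$, they are positive, and $g=\psi/\int\psi$ works. For larger $h$, take $g=1$. ∎

*Proof of Lemma 4.1.* The upper bound is concavity of the logarithm. For the lower bound, write $V_j=V(q_j,p_j)$ and

$$u_j=\frac{q_j-p_j}{2T\max(q_j,p_j)},\qquad F=\prod_{t,j}\{1+u_j(z_{tj})\},\qquad W=\sum_ta_t\frac{p(\boldsymbol z_t)}{q(\boldsymbol z_t)}.$$

Then $|u_j|\le1/2$, $\int(q_j-p_j)u_j=V_j/(2T)$ and $\int q_ju_j^2\le V_j/(4T^2)$. Independence and the bounds $u-u^2\le\log(1+u)\le u$ for $|u|\le1/2$ give

$$\mathbb E\log F\ge\sum_j\Big(T\!\int q_ju_j-\frac{V_j}{4T}\Big),$$

$$\log\mathbb E(WF)\le\sum_j\log\Big[\Big(1+\!\int p_ju_j\Big)\Big(1+\!\int q_ju_j\Big)^{T-1}\Big]\le\sum_j\Big(T\!\int q_ju_j-\frac{V_j}{2T}\Big).$$

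By Jensen's inequality, $-\mathbb E\log W\ge\mathbb E\log F-\log\mathbb E(WF)\ge\sum_jV_j/(4T)$. ∎

*Proof of Theorem 4.2.* The divergence adds over coordinates, and $2s\ge\varrho+1$. It therefore suffices to bound each coordinate by $\bar\epsilon+CH^{-2s}$.

Fix $j$. For an interval $I$, put $\ell(I)=-\log\int_Ip_j$, and let $p_I=e^{\ell(I)}p_j\mathbf 1_I$ be the conditional density. Every density $r$ that vanishes outside $I$ satisfies

$$D_{KL}(r\|p_j)=\ell(I)+D_{KL}(r\|p_I),\qquad G_a(r,p_j)=\ell(I)+G_a(r,p_I).\tag{S.1}$$

**Part (i).** If $I=[\mu,\mu+\sigma]$ is regular, then $\sigma\le1/m$. Rescaled to $[0,1]$, the density $p_I$ becomes

$$f_I(u)=\frac{p_j(\mu+\sigma u)}{\int_0^1p_j(\mu+\sigma v)\,dv},$$

whose denominator lies in $[m,M]$. Lemma 2.1 therefore applies with $L$ independent of $I$. With (1) and (A3), it gives a factor $q_I$ with interval $I$ such that

$$D_{KL}(q_I\|p_I)\le\kappa:=CH^{-2s}.\tag{S.2}$$

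Take $q_j^*=q_{\mathcal T_j^*}$. By (S.1), its divergence from $p_j$ is at most $\bar\epsilon+\kappa$.

**Part (ii).** Let $\widehat q$ be the maximizer, and let $\widehat q_j$ vanish outside the regular interval $I$. For fixed intervals, take $I=\mathcal T_j^*$. Collect the other coordinates into

$$v_t=\prod_{i\ne j}\frac{p_i(z_{ti})}{\widehat q_i(z_{ti})},\qquad a_t=\frac{v_t}{v_1+\dots+v_T}.$$

If $\widehat q_j$ is replaced by $r$, the full gap becomes

$$-\mathbb E\log\frac{v_1+\dots+v_T}{T}+\mathbb E\,G_a(r,p_j).$$

The first term does not involve $r$. It is finite, since each $v_t$ is integrable and bounded away from zero. So $\widehat q_j$ minimizes the second term.

Compare $\widehat q_j$ with $q_I$ and with $q_j^*$. By Lemma 4.1 in one dimension, (S.1) and (S.2),

$$V(\widehat q_j,p_I)\le4T\kappa,\qquad -\log\int_{\{\widehat q_j>0\}}p_j\le\mathbb E\,G_a(\widehat q_j,p_j)\le\bar\epsilon+\kappa,$$

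where the lower bound on $\mathbb E\,G_a$ is Jensen's inequality.

Let $\mu,\sigma,\gamma_k$ now be the parameters of $\widehat q_j$. The set $\{\widehat q_j>0\}$ lies in both $I$ and $[\mu,\mu+\sigma]$. The second estimate thus gives $\ell(I)\le\bar\epsilon+\kappa$ and $M\sigma\ge e^{-\bar\epsilon-\kappa}$. In particular, $m\le p_I\le C$ on $I$, and $\sigma\ge1/C$.

For $y,w\ge0$ we have $y\le2w+(y-w)^2/\max(y,w)$. Hence

$$\gamma_k\le\int_{\mu+\sigma S_k}\widehat q_j\le2\int_{\mu+\sigma S_k}p_I+4T\kappa\le C\sigma|S_k|,$$

because $\kappa\le C/H\le C\sigma|S_k|$. By (2), $\widehat q_j\le(\varrho+1)\max_k\gamma_k/(\sigma|S_k|)\le C$. Thus $\max(\widehat q_j,p_I)\le Cp_I$, and (1) and (S.1) give

$$D_{KL}(\widehat q_j\|p_j)\le\ell(I)+CV(\widehat q_j,p_I)\le\bar\epsilon+C\kappa.\qquad∎$$

### S.1.2 Proof of Theorem 4.3

Fix an observation and a coordinate. Let $\widetilde I,I^*$ be the intervals of $\widetilde\phi,\phi^*$, and let $\widetilde g,g^*$ be their mixtures on $[0,1]$. Put $d=|\widetilde\mu-\mu^*|+|\widetilde\sigma-\sigma^*|$.

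The masses of the two intervals differ by at most $2Md$, and $\widetilde I$ has mass at least $m\sigma_0$. Therefore $\ell(\widetilde I)\le\bar\epsilon+Cd$. Since $p_j$ is $M$-Lipschitz on $\mathcal T^o$, we also have $\|f_{\widetilde I}-f_{I^*}\|_\infty\le Cd$. Convexity and $\sum_kB_k=1$ give

$$\|\widetilde g-g^*\|_2^2\le\sum_k\frac{(\widetilde\gamma_k-\gamma_k^*)^2}{\int B_k}\le CH\sum_k(\widetilde\gamma_k-\gamma_k^*)^2.$$

By (S.1), (1) and Lemma 2.1, the divergence in this coordinate is at most

$$\ell(\widetilde I)+C\|\widetilde g-f_{\widetilde I}\|_2^2\le\bar\epsilon+C\Big\{d+d^2+H^{-2s}+H\sum_k(\widetilde\gamma_k-\gamma_k^*)^2\Big\}.$$

Average over the observations, sum over the coordinates, and use $K\le CH$. This proves (5). An ELBO maximizer minimizes $\bar D$ over the class, so it satisfies (5) too.

For the IWAE maximizer we use

$$y\log y-y+1\le\{1+\log\max(y,1)\}\,\frac{(y-1)^2}{\max(y,1)}.\tag{S.3}$$

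For $y\le1$ this follows from $\log y\le y-1$. For $y\ge1$, the right side minus the left equals $(2-1/y)(y-1-\log y)\ge0$.

Every spline mixture is at most $CH$, and $f_I\ge m/M$ for regular $I$. So a factor $\widehat q_j$ with regular interval $I_j$ has $\widehat q_j/p_{I_j}\le CH$. Apply (S.3) to this ratio and integrate against $p_{I_j}$. At each observation, this gives

$$D_{KL}(\widehat q\|p)\le\sum_j\big\{\ell(I_j)+C\log(eH)\,V(\widehat q_j,p_{I_j})\big\}\le C\log(eH)\,G(\widehat q,p).$$

The last step is Lemma 4.1, combined with $G(\widehat q,p)=\sum_j\ell(I_j)+G(\widehat q,\prod_jp_{I_j})$. Finally, the average gap of $\widehat\phi$ is at most that of $\widetilde\phi$, which is at most $\bar D(\widetilde\phi)$. ∎

### S.1.3 Proof of Remark 4.5

Fix $j$, choose a compact interval $I\subset\mathcal T^o$ with $\ell(I)<\epsilon$, and put $\psi=\sum_k(\min_{S_k}f_I)B_k$. Its coefficients are nonnegative, $\psi\le f_I$, and $\psi\to f_I$ uniformly as $H\to\infty$. The mixture $g=\psi/\int\psi$ therefore has $D_{KL}(g\|f_I)\le-\log\int\psi\to0$.

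By (S.1), the corresponding factor has divergence at most $\epsilon$ for all $H$ beyond some $H_0$. For $H\le H_0$, use the uniform density on a compact interval where $p_j>0$, and absorb its finite divergence into $CH^{-(\varrho+1)}$. Summing over $j$ completes the proof. ∎
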